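# The Price of the AdaBoost Axioms: Lower Bounds for Consistent Exponential Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabdulmohsin showed that three axioms on re-weighting algorithms force linearly independent losses to be exponential, and argued that this form is not restrictive. We determine how restrictive it is. Suppose that a booster keeps $d$ scores per instance and gives each example $r$ positive exponential terms, fixed deterministically by its label. We require exact Fisher consistency on fully supported label distributions. If $r=1$ and there are $n$ possible labels, then mean regression, median regression, multi-label classification under Hamming loss and ranking under Spearman loss each need exactly $n-1$ scores. For $k$ binary tags this is $2^k-1$, whereas $k$ scores suffice for convex losses. For general $r$, under a full-rank condition on the gradients, we show that the last two tasks on $k$ tags or items need $r=\Theta(1+\log n/\log d)$ for every budget $d\ge k^2$. Finally, with no rank condition, regression on $[0,1]^k$ is possible with finitely many scores if and only if $r\ge k+1$.

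**Keywords:** Boosting · AdaBoost · Axioms · Consistency · Lower Bounds.

## 1 Introduction

An axiomatic characterization identifies the methods that obey a list of principles. To judge the principles, one must also know what those methods can do, and at what cost.

For boosting, a characterization was given by Alabdulmohsin [1]. Suppose that the losses are linearly independent and that zero is a hypothesis. Then his axioms of Additivity, Objectivity and Utility hold for all initial weights exactly when every loss is proportional to the exponential of an additive function and the weights are updated multiplicatively. The theorem applies to regression and ranking as well as to classification. The closing section of [1] notes that it is not obvious how to write a regression loss in this form, and appeals to Fourier approximation to argue that the class is nonetheless rich. That argument does not say how many exponentials a task needs, or whether real exponentials with positive coefficients suffice.

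For general convex surrogates, the corresponding question has been studied at length. Ramaswamy and Agarwal [10] introduced the convex calibration dimension, the least number of scores of a consistent convex loss. General lower bounds appear in [10, 5], and an exponential bound for the Jaccard measure was recently proved in [14]. Inconsistency results for particular families of ranking and multi-label surrogates, with one score per item, appear in [3, 7].

These results do not measure the cost of the axioms. A bound that holds for all convex losses cannot exceed $1$ for the mean or the median, $k$ for Hamming loss on $k$ tags, or $k-1$ for Spearman loss on $k$ items. Differentiability is not the obstacle either, since ordinal regression has a differentiable convex surrogate with one score [8].

In this paper, we prove lower bounds for the exponential form itself.

**Definition 1 (Exponential Loss).** *An exponential loss of width $r$ and dimension $d$ on a label set $\mathcal Y$ is a family*
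$$\ell_y(x)=\sum_{j=1}^r c_{yj}\exp\langle\lambda_{yj},x\rangle\qquad(x\in\mathbb R^d,\ y\in\mathcal Y),$$
*with coefficients $c_{yj}>0$ and exponents $\lambda_{yj}\in\mathbb R^d$.*

Two designs are familiar. Multi-class AdaBoost [15] has width one and dimension $n-1$, where $n=|\mathcal Y|$. AdaBoost.MH [12] has width $k$ and dimension $k$ for $k$ tags. We establish three results.

1. At width one, dimension $n-1$ is necessary for a broad class of tasks that includes the four above (Theorem 1). Predicting a mean then takes as many scores as predicting the whole label distribution.
2. Among *regular* losses, which satisfy a full-rank condition at the uniform distribution, the least width for Hamming or Spearman loss with at most $d$ scores is $\Theta(1+\log n/\log d)$ whenever $d\ge k^2$ (Theorem 2).
3. For regression on $[0,1]^k$, width $k+1$ suffices in dimension $k$, and width $k$ fails in every finite dimension (Theorem 3).

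To our knowledge, these are the first lower bounds that separate exponential losses from convex losses in the number of scores.

Our starting point is the known fact that the distributions sharing a minimizer form a flat [10, 5, 6]. It yields linear equations among exponentials, whose solutions we must count. Equations of this kind over function fields were studied by Evertse and Zannier [4]. Their bound is exponential in the rank of the group of unknowns, whereas we need a bound that is polynomial in $d$ for fixed $r$. We obtain one from Ax's theorem [2], Wronskians, and an adaptation of the linear algebra argument of Rónyai, Babai and Ganapathy [11].

## 2 The Framework

### 2.1 Informal Description

A hypothesis assigns $d$ scores to each instance. Each training example contributes $r$ losses to the booster, each with its own weight, and these depend only on the example's label and scores. We take the losses to be positive and the additive functions of [1] to be linear in the scores. The total loss of an example then has the form in Definition 1. Zero exponents are allowed, so a loss with fewer terms can be padded.

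With a rich hypothesis space and unlimited data, minimizing this objective means minimizing the conditional risk at each instance. We ask only that the result determine a correct prediction. The rule that decodes scores into predictions is unrestricted.

### 2.2 Formal Definitions

Unless stated otherwise, $\mathcal Y$ is finite and $n=|\mathcal Y|\ge2$. Let $P=(0,\infty)^{\mathcal Y}$. Each $p\in P$ represents the fully supported distribution obtained by normalizing it. Its risk is $R_p=\sum_y p_y\ell_y$.

**Definition 2 (Task and Boundary).** *A task assigns to each fully supported distribution $p$ a nonempty set $\Gamma(p)$ of correct answers. A boundary is a vector $v\in\mathbb R^{\mathcal Y}$, with entries of both signs, such that $\Gamma(p)\cap\Gamma(p')=\emptyset$ whenever $\langle v,p\rangle<0<\langle v,p'\rangle$.*

**Definition 3 (Consistency).** *A loss is consistent if $\Gamma(p)\cap\Gamma(p')\neq\emptyset$ whenever $p,p'\in P$ and the risks $R_p$ and $R_{p'}$ have a common minimizing sequence. A loss on an infinite label set is consistent if its restriction to every finite subset is consistent.*

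Calibration in the sense of [10] implies Definition 3. So does Fisher consistency, which requires that minimizers exist and decode to correct answers. Our lower bounds therefore apply to both notions. Our constructions have unique minimizers and are Fisher consistent on $P$.

**Definition 4 (Regularity).** *A loss is regular if the risk of the uniform distribution has a minimizer at which the gradients $\nabla\ell_y$, $y\in\mathcal Y$, span $\mathbb R^d$.*

Regularity says that small changes to the uniform distribution can move the optimal scores in every direction. Similar conditions are standard in elicitation; compare Assumption (V1) of [6]. Multi-class AdaBoost and AdaBoost.MH are regular. Of our three theorems, only Theorem 2 assumes regularity.

## 3 Tasks and Constructions

### 3.1 The Tasks

**Mean.** Here $\mathcal Y\subset\mathbb R^k$, and the correct answer is the mean $\mu(p)$. The vector $v_y=y_i-t$ is a boundary whenever it has entries of both signs.

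**Median.** Here $\mathcal Y=\{1,\dots,n\}$, and the correct answers are the medians. The vectors $v_y=\operatorname{sign}(y-i-\frac12)$, for $1\le i<n$, are boundaries.

**Hamming.** Here $\mathcal Y=\{-1,1\}^k$, and a correct answer minimizes the expected number of wrong coordinates. The vectors $v_y=y_i$ are boundaries.

**Spearman.** Here $\mathcal Y$ consists of the permutations $y=(y_1,\dots,y_k)$ of $(1,\dots,k)$. A correct answer is a permutation $\pi$ that minimizes $\mathbb E\sum_i(\pi_i-y_i)^2$. Such a permutation sorts the items by expected rank, so the vectors $v_y=y_a-y_b$, for $a\ne b$, are boundaries.

### 3.2 Block Losses

The following construction applies multi-class AdaBoost to groups of coordinates, as in the disjoint labelset method of [13].

**Proposition 1.** *Every task has a consistent loss of width one and dimension $n-1$. For $k\ge2$ and $d\ge k^2$, the Hamming and Spearman tasks have regular consistent losses of dimension at most $d$ and width $O(1+\log n/\log d)$.*

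*Proof.* On the space $\{x\in\mathbb R^{\mathcal Y}:\sum_yx_y=0\}$, let $\ell_y(x)=e^{-x_y}$. The risk is strictly convex and coercive, and its minimizer satisfies $e^{x_y}\propto p_y$. The minimizer and the distribution are thus related by a diffeomorphism. This proves the first claim.

For the second, let $A=2$ for Hamming and $A=k$ for Spearman, and put $b=\lfloor\log_A(d/k)\rfloor$. Then $b\ge\max\{1,\frac14\log_Ad\}$. Partition the coordinates into at most $\lceil k/b\rceil$ blocks of size at most $b$, leaving out coordinate $k$ for Spearman. Apply the first construction to the restriction of the label to each block, using separate scores, and add the losses.

The dimension is at most $kA^b\le d$. The width is at most $\lceil k/b\rceil=O(1+\log n/\log d)$. The minimizer determines the marginal distribution of each block, hence every $\mathbb Ey_i$, and hence $\Gamma(p)$.

For regularity, we need the block marginals to vary independently. Equivalently, if $\sum_l f_l$ is constant and each $f_l$ depends only on block $l$, then each $f_l$ must be constant. This is clear for Hamming. For Spearman, exchanging $y_a$ and $y_k$ can change at most one summand, so it changes none. These exchanges generate all permutations. □

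## 4 Implications of Consistency

Call a loss *reduced* if $R_p$ is strictly convex and coercive for every $p\in P$, and the minimizers $h(p)$ affinely span $\mathbb R^d$.

**Lemma 1.** *A consistent exponential loss can be replaced by a reduced consistent exponential loss of the same width and no larger dimension.*

*Proof.* Among the vectors $u$ with $\langle\lambda_{yj},u\rangle\le0$ for all $y,j$, choose one with the most strict inequalities. Replace the exponents with strict inequality by zero.

If $u'$ has nonpositive inner product with all remaining exponents, then it is orthogonal to all of them. Otherwise $u'+tu$ would improve on $u$ for large $t$. The new risks are therefore strictly convex and coercive on the span of the remaining exponents, to which we restrict.

If $x$ minimizes the new risk for $p$, then $x+tu$ with $t\to\infty$ is a minimizing sequence for the old risk. So consistency is preserved. Finally, restrict to the affine hull of the minimizers. This preserves both the exponential form and the minimizers. □

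From now on the loss is reduced. Its exponents span $\mathbb R^d$, so the Hessian of $R_p$ is positive definite. Let $G(p)$ be the $d\times n$ matrix with columns $\nabla\ell_y(h(p))$. By the implicit function theorem, $h$ is real analytic and
$$G(p)\,p=0,\qquad h'(p)=-\big(\nabla^2R_p(h(p))\big)^{-1}G(p).\tag{1}$$
A regular loss is already reduced. Indeed, its exponents span $\mathbb R^d$ and satisfy a linear relation with positive coefficients, and by (1) its minimizers fill an open set.

A *slice* is either $Q=P$ or $Q=P\cap v^\perp$ for a boundary $v$. Since $Q$ is convex, its analytic functions form an integral domain. Let $E\subset\mathbb R^d$ be the additive group generated by all the exponents. For $\lambda\in E$, let $e_\lambda$ be the function $p\mapsto\exp\langle\lambda,h(p)\rangle$ on $Q$. With the slice we associate a field and a subspace:
$$F=\mathbb R(e_\lambda:\lambda\in E),\qquad N=\{\lambda\in\mathbb R^d:\langle\lambda,h\rangle\text{ is constant on }Q\}.$$
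We say that $Q$ has *corank at most $\gamma$* if the derivative of $h|_Q$ has rank at least $d-\gamma$ at some point. In that case $\dim N\le\gamma$.

**Lemma 2.** *Let the loss be reduced and consistent.*

*(a) If $v$ is a boundary and $Q=P\cap v^\perp$, then there is $\theta\in F^d$ with $\langle\theta,\nabla\ell_y(h)\rangle=v_y$ for all $y$.*

*(b) For the mean task and $Q=P$, each $\mu_i$ lies in $F$, and there is $\theta_i\in F^d$ with $\langle\theta_i,\nabla\ell_y(h)\rangle=y_i-\mu_i$ for all $y$.*

*Proof.* (a) Let $p\in Q$. If $v$ is outside the row space of $G(p)$, then some $\alpha$ has $G(p)\alpha=0$ and $\langle v,\alpha\rangle\ne0$. For small $\epsilon$, the points $p\pm\epsilon\alpha$ share the minimizer $h(p)$ and lie on opposite sides of $v^\perp$. This contradicts consistency.

Appending the row $v$ to $G$ therefore never increases its pointwise rank. The entries lie in $F$, and the rank over $F$ is the largest pointwise rank. Hence $v$ lies in the row space of $G$ over $F$.

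(b) For each $p$, the vector $(y_i-\mu_i(p))_y$ is orthogonal to $p$ and is either zero or a boundary. By the argument above, the system $\langle\theta,\nabla\ell_y(h)\rangle+m=y_i$, $y\in\mathcal Y$, has a solution $(\theta,m)$ at every point, and hence over $F$. Multiplying by $p_y$, summing over $y$ and using (1) gives $m=\mu_i$. □

To use these identities, we expand the elements of $F$ in series. Let $\mathbb K$ be the field of Hahn series $\sum_\omega a_\omega t^\omega$, with complex coefficients and well-ordered support in $\mathbb R$. It is algebraically closed [9]. The *valuation* of a nonzero series is its least exponent. Every nonzero series can be written uniquely as $b\,t^\omega\exp L$, where $b\in\mathbb C\setminus\{0\}$ and $L$ has only positive exponents. By Gaussian elimination, the nonzero elements of an $m$-dimensional complex subspace of $\mathbb K$ have exactly $m$ distinct valuations.

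We also use Ax's theorem [2, Theorem 3] in the following form. Let $f_1,\dots,f_\rho$ be real analytic functions on a connected open subset of a Euclidean space, linearly independent over $\mathbb Q$ modulo constants. Let $\sigma$ be the largest rank of their Jacobian. Then $\mathbb R(f_1,\dots,f_\rho,e^{f_1},\dots,e^{f_\rho})$ has transcendence degree at least $\rho+\sigma$ over $\mathbb R$.

**Lemma 3.** *Let $Q$ have corank at most $\gamma$. There is a nonempty family of at most $\gamma+1$ field embeddings $\iota:F\to\mathbb K$, each fixing $\mathbb R$, with the following properties. Write*
$$\iota(e_\lambda)=b_\lambda\,t^{\varphi(\lambda)}\exp L(\lambda),$$
*so that $\varphi$ and $L$ are additive on $E$. Then:*

1. *For each embedding, the real span of $\ker\varphi$ and the complex span of $L(E)$ have dimension at most $\gamma$.*
2. *The intersection of the kernels $\ker\varphi$ is $E\cap N$.*

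*Proof.* Let $\rho$ be the rank of the free abelian group $E/(E\cap N)$, and lift a basis to $\lambda_1,\dots,\lambda_\rho\in E$. The functions $f_i=\langle\lambda_i,h\rangle$ are independent over $\mathbb Q$ modulo constants. Since $E$ spans $\mathbb R^d$, their Jacobian has rank at least $d-\gamma$ somewhere. They are affine functions of $d-\dim N$ linear forms in $h$. By Ax's theorem, the transcendence degree $\tau$ of $F$ satisfies $\tau+d-\dim N\ge\rho+d-\gamma$, that is,
$$\rho-\tau\le\gamma-\dim N.\tag{2}$$

If $E\subset N$, then $F=\mathbb R$ and the claim is trivial. Otherwise take any $\xi\in E\setminus N$. The function $e_\xi$ is nonconstant, so it belongs to a transcendence basis $e_{\xi_1},\dots,e_{\xi_\tau}$ of $F$. Send $e_{\xi_i}$ to $t^{\omega_i}$, where $\omega_1,\dots,\omega_\tau$ are independent over $\mathbb Q$. Since $\mathbb K$ is algebraically closed, this extends to an embedding of $F$, and $\varphi(\xi)\ne0$.

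Both $\varphi$ and $L$ vanish on $E\cap N$. The map $L$ also vanishes on $\xi_1,\dots,\xi_\tau$, which are independent in $E/(E\cap N)$. So $L(E)$ has rank at most $\rho-\tau$. The group $\varphi(E)$ has rank at least $\tau$, so $\ker\varphi/(E\cap N)$ also has rank at most $\rho-\tau$. Property 1 now follows from (2).

While the common kernel contains some $\xi\notin N$, repeat the construction with that $\xi$. Each repetition lowers the rank of the common kernel modulo $E\cap N$, so at most $\gamma$ repetitions are needed. □

We can now settle the case of one loss per example.

**Theorem 1.** *Suppose that a task on $n$ labels has a boundary with no zero entry, and that any two labels receive opposite signs from some boundary. Then the least dimension of a consistent exponential loss of width one is $n-1$. This applies to the mean on $n$ real numbers and to the median, Hamming and Spearman tasks.*

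*Proof.* [Proof of Sufficiency]: This is Proposition 1. The boundaries listed in Section 3.1 show that the four tasks satisfy the hypotheses.

[Proof of Necessity]: By Lemma 1, let $\ell_y(x)=c_ye^{\langle\lambda_y,x\rangle}$ be reduced and consistent. For each boundary $v$, Lemma 2 gives
$$\langle\theta,\lambda_y\rangle=(v_y/c_y)\,e_{-\lambda_y}\qquad(y\in\mathcal Y).\tag{3}$$
By the hypotheses, no $\lambda_y$ is zero and no $\lambda_y$ is a positive multiple of another. In particular the exponents are distinct, $d\ge1$, and $d=1$ forces $n=2$. Assume for a contradiction that $2\le d\le n-2$.

Fix a boundary $v$ with no zero entry, and let $Q=P\cap v^\perp$. Call $\beta\in\mathbb R^{\mathcal Y}$ a *relation* if $\sum_y\beta_y\lambda_y=0$. By (1), there is a relation $\alpha$ with all entries positive. By (3), every nonzero relation gives a nonzero exponential sum
$$f_\beta(x)=\sum_y\beta_y(v_y/c_y)e^{-\langle\lambda_y,x\rangle}$$
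that vanishes on $h(Q)$.

The columns of $G$ are positive multiples of the $\lambda_y$, so $h'$ has rank $d$ everywhere. The derivative of $h|_Q$ thus has rank at least $d-1$. It never has rank $d$, because $f_\alpha$ vanishes on $h(Q)$. Hence a small open part of $Q$ maps onto an analytic hypersurface $S$. Let $U$ be the span of all normal vectors of $S$. We use the following observation.

(∗) *If a nonzero exponential sum vanishes on $S$, then the span $U'$ of the differences of its exponents contains $U$.*

Indeed, after division by one of its terms, the sum depends only on the orthogonal projection onto $U'$. The projection of $S$ therefore has empty interior in $U'$. So no tangent hyperplane of $S$ projects onto $U'$, which means that every normal lies in $U'$.

*Step 1: $U=\mathbb R^d$.* Partition the labels into classes according to the coset $\lambda_y+U$. Every $w\in U^\perp$ is tangent to $S$ everywhere, so $x+w\in S$ for $x\in S$ and small $w\in U^\perp$. Different classes give linearly independent exponentials of $w$. Hence, for every relation $\beta$, the part of $f_\beta$ belonging to each class vanishes on $S$ separately. Taking $\beta=\alpha$ and using (∗), the differences of exponents within each class span $U$.

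Suppose that there are at least two classes. Fix one class $C$ and a point $x\in S$. Let $z_y=(v_y/c_y)e^{-\langle\lambda_y,x\rangle}$ for $y\in C$, and $z_y=0$ otherwise. The vector $z$ is orthogonal to every relation, so $z_y=\langle\eta,\lambda_y\rangle$ for some $\eta$. Since $z$ vanishes on another class, $\eta$ is orthogonal to $U$. Then $z$ is a nonzero constant on $C$, which contradicts $\langle\alpha,z\rangle=0$.

All exponents therefore lie in one coset of $U$. This coset contains $0$, because $\alpha$ is positive. As the exponents span $\mathbb R^d$, we get $U=\mathbb R^d$. It also follows that $N=0$, since otherwise $S$ would lie in a hyperplane and $U$ would be a line.

*Step 2: $d=2$.* By (3), every $e_{-\lambda_y}$ lies in the real vector space $V=\{\langle\theta,\lambda\rangle:\lambda\in\mathbb R^d\}$, which has dimension at most $d$. Apply Lemma 3 with $\gamma=1$. For each embedding, $\varphi(\lambda_y)$ takes at most $d$ values.

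Since $n\ge d+2$, either three labels share a value, or two disjoint pairs of labels each share a value. The kernel of $\varphi$ lies in a line. So these three or four exponents lie in an affine plane and support a nonzero relation. By (∗), $d=\dim U\le2$.

*Step 3: $d=2$ is impossible.* Since $N=0$, Lemma 3 gives additive maps $\varphi,\varphi'$, possibly equal, that are jointly injective on $E$. Each takes at most two values on the $n\ge4$ exponents. All four pairs of values must then occur, and the exponents form a parallelogram: $\lambda_{00}+\lambda_{11}=\lambda_{01}+\lambda_{10}$.

The space $e_{\lambda_{00}}V$ has dimension at most two. It contains $1$, $X$, $X'$ and $XX'$, where $X=e_{\lambda_{00}-\lambda_{10}}$ and $X'=e_{\lambda_{00}-\lambda_{01}}$ are nonconstant. Hence $X'=a+bX$ with $b\ne0$, and $X(a+bX)$ lies in the span of $1$ and $X$. So $X$ satisfies a quadratic equation over $\mathbb R$ and is constant, a contradiction. □

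For larger widths, the terms belonging to one label can cancel each other. The next lemma bounds the number of ways in which this can happen. All implied constants from here on are absolute.

**Lemma 4.** *Let $Q$ have corank at most $\gamma$. Let $B\ge2$ and $1\le s\le B$, and let $V,Z\subset F$ be real vector spaces of dimension at most $B$. Consider the tuples $(\lambda_1,\dots,\lambda_s)\in E^s$ for which there are $f_1,\dots,f_s\in V$ such that*
$$f_1e_{\lambda_1}+\dots+f_se_{\lambda_s}\in Z$$
*and no nonempty subsum vanishes. Modulo $N^s$, there are at most $B^{O((\gamma+1)^2s)}$ such tuples.*

*Proof.* By Lemma 3, it suffices to fix one embedding $\iota$ and show that $z=(\varphi(\lambda_1),\dots,\varphi(\lambda_s))$ takes at most $B^{O((\gamma+1)s)}$ values.

Fix a basis $g_1,\dots,g_b$ of the complex span of $\iota(V+Z)$, so that $b\le2B$. Given a tuple, put $u_i=\iota(f_ie_{\lambda_i})$ and $L_i=L(\lambda_i)$. Also put $u_0=-(u_1+\dots+u_s)$, $z_0=0$ and $L_0=0$. Then
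$$u_i\in t^{z_i}\exp(L_i)\,\operatorname{span}_{\mathbb C}(g_1,\dots,g_b)\qquad(0\le i\le s).$$
The sum $u_0+\dots+u_s$ vanishes, and no proper nonempty subsum does. Let $a\in\mathbb C^{\gamma s}$ list coordinates of $L_1,\dots,L_s$ with respect to a fixed spanning list of length $\gamma$ for the span of $L(E)$.

*Step 1: merging.* Start with the partition of $\{0,\dots,s\}$ into singletons. While there are at least two blocks, their sums are nonzero and add up to zero. So two of the sums have the same valuation, and we merge those two blocks. There are $s$ merges.

For a block $I$, form the list
$$\big(t^{z_i-z_{\min I}}\exp(L_i)\,g_m\big)_{i\in I,\ m\le b}$$
in lexicographic order. Its length is at most $M=2B(B+1)$. Let $\omega_l(I)$ be the sum of the distinct valuations that occur in the span of its first $l$ entries, with $\omega_0(I)=0$. Each entry adds at most one new valuation. Hence, for some $l\le M$,
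$$\operatorname{val}\sum_{i\in I}u_i=z_{\min I}+\omega_l(I)-\omega_{l-1}(I).\tag{4}$$

When $I$ and $I'$ merge, equating their two expressions (4) determines $z_{\min I}-z_{\min I'}$. The *pattern* of the tuple records, for each merge, the two blocks and their two indices $l$. There are at most $((s+1)M)^{2s}=B^{O(s)}$ patterns.

Fix a pattern. Then $z$ can be computed by $4s$ successive *queries*, each of which asks for one number $\omega_l(I)$. A query is a list of at most $M$ series of the form $t^\zeta\exp(L_i)g_m$, where $\zeta$, $i$ and $m$ are determined by the pattern and the earlier answers. We let the *answer* be a pair $(J,\omega)$. Here $J$ is the set of positions whose entries are outside the span of their predecessors, and $\omega$ is the sum of the valuations of the span of the list. The answer depends only on the query and on $a$. It remains to count the possible sequences of answers.

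*Step 2: a polynomial for each answer.* Let $D=t\,\frac{d}{dt}$. The Wronskian with respect to $D$ of a list that is dependent over $\mathbb C$ is zero. For an independent list, the valuation of the Wronskian is the sum of the valuations of the span. To see this, pass to a basis with distinct valuations. The leading coefficient is then a nonzero multiple of a Vandermonde determinant.

We have $D^j(\exp(L)g)=\exp(L)\,(D+DL)^jg$, where $DL$ acts by multiplication. So the Wronskian of the entries in positions $J$ of a query equals a product of factors $\exp(L_i)$, which has valuation zero, times a polynomial $w_J(a)$. This polynomial has coefficients in $\mathbb K$ and degree at most $M^2$. Let $\pi_{J,\omega}(a)$ be the coefficient of $t^\omega$ in $w_J(a)$. It is a complex polynomial of degree at most $M^2$.

Order the answers as follows. The pair $(J,\omega)$ precedes $(J',\omega')$ if the least element of the symmetric difference of $J$ and $J'$ lies in $J$, or if $J=J'$ and $\omega<\omega'$.

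If the answer at $a$ is $(J,\omega)$, then $\pi_{J,\omega}(a)\ne0$. If the answer at $a$ is a later pair, then $\pi_{J,\omega}(a)=0$. Indeed, in the first case of the order the entries in positions $J$ are dependent, and in the second case their Wronskian has valuation greater than $\omega$.

*Step 3: counting.* For each sequence of answers that occurs, choose a point $a$ that produces it, and multiply its $4s$ polynomials. Order the sequences lexicographically. At the first place where two sequences differ, they answer the same query. So each product is nonzero at its own point and zero at the points of all later sequences.

The products are therefore linearly independent. They have degree at most $4sM^2$ in $\gamma s$ variables, so there are at most $(4sM^2+1)^{\gamma s}=B^{O(\gamma s)}$ of them. Multiplying by the number of patterns completes the proof. □

Applying Lemma 4 separately to every boundary would cost too much. The next lemma combines the boundaries so that each term of a loss is charged at most $\gamma+1$ times.

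**Lemma 5.** *Consider a reduced loss of width $r$ and dimension $d\ge1$. Let $Q_1,\dots,Q_q$ be slices of corank at most $\gamma$ with a common point. Let $F_i$ and $N_i$ be their fields and subspaces, and put $\nu=\max_i\dim N_i$. Suppose that $\theta_i\in F_i^d$ and that, for each $i$, the elements*
$$b_i(y)=\langle\theta_i,\nabla\ell_y(h)\rangle\in F_i\qquad(y\in\mathcal Y)$$
*span a real space of dimension at most two. Then the vectors $b(y)=(b_1(y),\dots,b_q(y))$ lie in a union of at most $(2qrd)^{O((\gamma+1)^3r)}$ real subspaces, each of dimension at most $(\nu+1)r$.*

*Proof.* Translate the scores so that $h$ vanishes at the common point. Write $e^i_\lambda$ for the function $e_\lambda$ on $Q_i$. It now depends only on $\lambda+N_i$. Let $V_i=\{\langle\theta_i,\lambda\rangle:\lambda\in\mathbb R^d\}$. Fix a label $y$, and omit it from the coefficients and exponents. Then
$$b_i(y)=\sum_{j=1}^re^i_{\lambda_j}\langle\theta_i,c_j\lambda_j\rangle.\tag{5}$$

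We build a record for $y$. It determines affine subspaces $A_j\ni\lambda_j$, initially all equal to $\mathbb R^d$. Call term $j$ *known at $i$* if $A_j$ lies in a single coset of $N_i$. In that case the record determines $e^i_{\lambda_j}$.

Suppose that, for some $i$, the terms of (5) that are not known at $i$ have a nonzero sum. Choose a minimal set $J$ of these terms with the same sum. No nonempty subsum over $J$ vanishes, and the whole sum lies in
$$Z=\operatorname{span}\{b_i(y'):y'\in\mathcal Y\}+\sum_{j\text{ known at }i}e^i_{\lambda_j}V_i.$$
This space has dimension at most $rd+2$, and it is determined by $i$ and the current record. By Lemma 4, there are at most $(rd+2)^{O((\gamma+1)^2|J|)}$ possibilities for the cosets $(\lambda_j+N_i)_{j\in J}$. Append $i$, $J$ and these cosets to the record, and replace $A_j$ by $A_j\cap(\lambda_j+N_i)$ for each $j\in J$. Repeat for as long as such an $i$ exists.

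After its first update, $A_j$ has dimension at most $\gamma$, and each further update lowers its dimension. Hence the sizes of the sets $J$ add up to at most $(\gamma+1)r$. There are at most $(2qr+1)^{(\gamma+1)r}$ sequences of pairs $(i,J)$ with this property. The number of final records is therefore at most $(2qrd)^{O((\gamma+1)^3r)}$.

At the end, (5) holds for every $i$ with the sum restricted to the terms known at $i$. Thus $b(y)$ is the image of the vectors $c_j\lambda_j\in\operatorname{span}A_j$ under a linear map that is determined by the record. Only terms that are known at some $i$ take part, and for these $\dim\operatorname{span}A_j\le\nu+1$. So all labels with the same record have $b(y)$ in one subspace of dimension at most $(\nu+1)r$. □

**Theorem 2.** *Let $k\ge2$ and $d\ge k^2$. For the Hamming task, where $n=2^k$, and for the Spearman task, where $n=k!$, the least width of a regular consistent exponential loss of dimension at most $d$ is*
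$$\Theta\Big(1+\frac{\log n}{\log d}\Big).$$

*Proof.* [Proof of Sufficiency]: This is Proposition 1.

[Proof of Necessity]: Use the boundaries $v_y=y_i$, $i\le k$, for Hamming, and $v_y=y_i-y_k$, $i<k$, for Spearman. All their slices contain the uniform distribution. By regularity and (1), $h'$ is surjective there, so each slice has corank at most one.

By Lemma 2(a), we may apply Lemma 5 with $\gamma=1$ and $q\le k$, where $b(y)\in\mathbb R^q$ lists the entries of these boundaries at $y$. The map $y\mapsto b(y)$ is injective, and each coordinate takes at most $2k$ values. A vector in a given subspace of $\mathbb R^q$ of dimension at most $2r$ is determined by at most $2r$ fixed coordinates. Hence
$$n\le(2k)^{2r}\,(2krd)^{O(r)}.$$
If $r\le k^2$, then the right side is $d^{O(r)}$, since $d\ge k^2$. This gives $r=\Omega(\log n/\log d)$. If $r>k^2$, the same bound holds because $\log n\le k^2$. □

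In particular, a regular consistent loss of constant width for $k$ tags needs $2^{\Omega(k)}$ scores. With a budget of $k^C$ scores, for a fixed $C\ge2$, the least regular width is $\Theta(k/\log k)$ for Hamming and $\Theta(k)$ for Spearman. Within this class, the $k$ weights per example of AdaBoost.MH can be reduced by a logarithmic factor and no more.

Finally, we return to the question about regression raised in [1]. No regularity is assumed.

**Theorem 3.** *The mean task on $\mathcal Y=[0,1]^k$ has a consistent exponential loss of width $r$ and finite dimension if and only if $r\ge k+1$.*

*Proof.* [Proof of Sufficiency]: For $x\in\mathbb R^k$, let
$$\ell_y(x)=e^{x_1+\dots+x_k}+\sum_{i=1}^k(1+y_i)e^{-x_i}.$$
The risk is strictly convex and coercive. Its minimizer satisfies $\mu_i=e^{x_i}e^{x_1+\dots+x_k}-1$, so it determines the mean.

[Proof of Necessity]: Suppose that a loss of width $r\le k$ and dimension $d$ is consistent. Restrict it to $n>k$ labels, any $k+1$ of which are affinely independent, and reduce it by Lemma 1. Consistency forces the reduced dimension to be at least one.

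Take $Q_1=\dots=Q_k=P$. These slices have corank at most $d$. They have $N_i=0$, because the minimizers affinely span the score space. By Lemmas 2(b) and 5, the vector-valued functions $b(y)=y-\mu$ lie in at most $K$ subspaces of dimension at most $r$, where $K$ depends only on $k$, $r$ and $d$.

Any $r+1$ of these functions are linearly independent. Indeed, suppose that $\sum_y\beta_y(y-\mu(p))=0$ for all $p$. Since $\mu$ is nonconstant, $\sum_y\beta_y=0$. Then $\sum_y\beta_yy=0$ as well, and affine independence gives $\beta=0$.

Each subspace therefore contains at most $r$ of the functions, so $n\le rK$. This is false for large $n$. □

## 5 Concluding Remarks

The axioms of [1] admit a consistent booster for every task on finitely many labels, and for bounded regression. In that sense the exponential class is rich. Its cost, however, can be far above that of convex losses. With one weight per example, the tasks of Theorem 1 need as many scores as the full label distribution. For regular losses on the Hamming and Spearman tasks, further weights reduce this cost exactly as the block construction does, up to a constant factor in the width.

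Our results have three limits. First, we do not know whether regularity can be removed from Theorem 2. If the gradients of a reduced loss at the uniform distribution span a subspace of codimension $c$, then the same proof with $\gamma=c+1$ gives only $(c+1)^3r=\Omega(\log n/\log d)$ for budgets $d\ge k^2$.

Second, the loss must be a deterministic function of the label. This assumption is necessary, because keeping one of the $r$ terms at random and multiplying it by $r$ leaves the risk unchanged. Any cost of such sampling is statistical and lies outside Definition 3.

Third, as in the theory of calibration dimension, we require exact consistency. Our proofs are algebraic, and they give no lower bound when a small excess target risk is tolerated.
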